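\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Hr}{\check{\mathcal{H}}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Existence Criteria for Structure-Preserving Manifold Reduction of Port-Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when a nonlinear port-Hamiltonian (pH) system can be projected onto a given trial manifold so that the reduced-order model (ROM) is pH with the restricted Hamiltonian. Glas and Mu gave sufficient conditions: the structure matrix $J-R$ is invertible, its inverse is non-degenerate on all tangent spaces, and the ports are tangent to the manifold. We replace them by the solvability of one linear equation. Every solution yields an explicit pH ROM, in general with feedthrough. Solvability is also necessary if $[J-R,B]$ has full row rank, where $B$ is the port matrix. For tangent ports the ROM has no feedthrough and keeps the original output equation. For smooth data and strongly convex Hamiltonians, the criterion only concerns the critical points of the reduced Hamiltonian. If moreover the system matrices are constant, $J-R$ is invertible, and the reduced order is at most half the full order, it holds globally for almost every quadratic manifold through the equilibrium with tangent ports. In this setting we also determine exactly when the earlier non-degeneracy condition holds globally for almost every such manifold. For force-driven mass-spring-damper chains it holds for almost none.
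\end{abstract}

\section{Introduction}

Port-Hamiltonian (pH) systems describe a physical process through its stored energy $\Ham$, an interconnection matrix $J$, a dissipation matrix $R$ and a port matrix $B$. This form guarantees passivity and survives power-preserving coupling \cite{MU}. In model order reduction (MOR), one therefore wants to replace a pH full-order model (FOM) by a reduced-order model (ROM) of the same kind. A second natural requirement is that the ROM be a true projection of the FOM, so that trajectories lying on the trial manifold are reproduced exactly. We begin with what is known about meeting both requirements.

For linear systems with positive definite energy and linear trial spaces, both are met by a test space that contains the gradient of the Hamiltonian \cite{GPBS}. Polyuga and van der Schaft \cite{PS} derived the effort- and flow-constraint methods, the second of which may create a feedthrough term. For nonlinear systems, Chaturantabut, Beattie and Gugercin \cite{CBG} replace $\nabla\Ham$ by its projection onto the test space. Altmann, Karsai and Schulze \cite{AKS} extend this idea to a larger model class and also discuss nonlinear manifolds. This preserves the structure, but it alters the vector field before projecting it. Schulze \cite{Sch} obtains true projections, in descriptor form, when both the gradient and the approximation map factor as a matrix function times the state. Egger \cite{Egg} obtains energy-stable Galerkin methods by placing the structure operator in front of the time derivative. For systems without ports, the thermodynamic projector \cite{GK,SK} preserves the sign of the derivative of a Lyapunov function under a transversality assumption on the manifold.

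The closest work is that of Glas and Mu \cite{GM}, which builds on the generalized manifold Galerkin (GMG) reduction of \cite{BGHU} and is applied to state-dependent matrices in \cite{GHMM}. Their main theorem allows general Hamiltonians and approximation maps. It assumes that $J-R$ is invertible, that $(J-R)^{-1}$ is non-degenerate on every tangent space, and that every tangent space contains $\spn(B)$. They also prove, under further assumptions, that non-degeneracy is generic at a single point. This leaves open which manifolds admit a structure-preserving projection at all, and whether a typical nonlinear manifold does so at all of its points.

We address both questions. Our contributions are as follows, where $N$, $r$ and $m$ denote the full order, the reduced order and the number of ports.
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:main} constructs a structure-preserving projection from any solution of one linear equation, without any of the three assumptions of \cite{GM}. If $[J-R,B]$ has full row rank, and hence throughout the setting of \cite{GM}, solvability is also necessary. The ROM may have feedthrough, but it has none when the ports are tangent. The theorem of \cite{GM} is a special case (Proposition~\ref{prop:gmg}).
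\item[(ii)] For smooth data, and under a Hessian condition that holds for all strongly convex $\Ham$, Theorem~\ref{thm:crit} turns the criterion into a test at the critical points of the reduced Hamiltonian. Under additional regularity at these points, it also decides when the original output equation can be kept without tangent ports.
\item[(iii)] Let $1\le m<r\le N/2$. Theorem~\ref{thm:gen1} shows that the criterion holds globally for almost every affine perturbation of a smooth approximation map, if the system is smooth, its drift is nonzero almost everywhere, and $\Ham$ has countably many critical points. Theorem~\ref{thm:gen2} is the analogue for quadratic maps with tangent ports, for constant matrices, invertible $J-R$ and $\nabla^2\Ham\succ0$. For these maps and matrices, Theorem~\ref{thm:threshold} shows that the condition of \cite{GM} holds globally for almost every map if and only if $B^\top(J-R)^{-1}B$ is invertible and $\rank[R,B]>r$.
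\end{enumerate}

Section~\ref{sec:prelim} fixes the system class and recalls the GMG reduction. Section~\ref{sec:main} contains the existence criteria. Section~\ref{sec:approx} treats generic approximation maps and gives closed formulas for the ROMs. Section~\ref{sec:ex} applies the results to mass-spring-damper systems, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We describe pH systems in Section~\ref{sec:ph} and the GMG reduction in Section~\ref{sec:gmg}. Throughout, $k\in\{0,1,\dots,\infty\}$, and smooth means $C^\infty$. For a matrix $X$ of full column rank we write $X^\dagger=(X^\top X)^{-1}X^\top$.

\subsection{Port-Hamiltonian systems}\label{sec:ph}

The FOM is
\begin{equation}\label{eq:fom}
\dot x=\bigl(J(x)-R(x)\bigr)\nabla\Ham(x)+B(x)u,\qquad y=B(x)^\top\nabla\Ham(x),
\end{equation}
with $x\in\R^N$ and $u,y\in\R^m$. Here $\Ham$ is of class $C^{k+1}$, and $J=-J^\top$, $R=R^\top\succeq0$ and $B$ are of class $C^k$. We put $A:=J-R$ and do not assume that $A$ is invertible. Since $\lambda^\top A\lambda=-\lambda^\top R\lambda$, we have
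\begin{equation}\label{eq:ker}
\lambda^\top A\lambda=0\iff R\lambda=0,\qquad \ker A=\ker J\cap\ker R=\ker A^\top .
\end{equation}
System \eqref{eq:fom} can be written as
\begin{equation}\label{eq:ext}
\begin{bmatrix}\dot x\\-y\end{bmatrix}=(\cJ-\cR)\begin{bmatrix}\nabla\Ham\\u\end{bmatrix},\qquad
\cJ=\begin{bmatrix}J&B\\-B^\top&0\end{bmatrix},\quad
\cR=\begin{bmatrix}R&0\\0&0\end{bmatrix}.
\end{equation}
Allowing arbitrary $\cJ=-\cJ^\top$ and $\cR=\cR^\top\succeq0$ gives the usual class of \emph{pH systems with feedthrough} \cite{MU}. All of them satisfy $\frac{d}{dt}\Ham\le y^\top u$.

\subsection{Approximation maps and the GMG reduction}\label{sec:gmg}

An \emph{approximation map} is a map $\varphi\in C^{k+1}(\R^r,\R^N)$ whose Jacobian has rank $r$ everywhere. The reduced state is denoted by $z$, and the reduced Hamiltonian is $\Hr:=\Ham\circ\varphi$. Unless an argument is shown, $A$, $B$ and $\nabla^2\Ham$ are evaluated at $\varphi(z)$. We use the following functions of $z$:
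\[
V:=D\varphi,\qquad P:=I-VV^\dagger,\qquad e:=\nabla\Ham\circ\varphi,\qquad f:=Ae,\qquad g:=\nabla\Hr=V^\top e .
\]
We call $e$ the effort and $f$ the drift. The matrix $P$ is the orthogonal projector onto the normal space.

For invertible $A$, Glas and Mu impose the conditions
\begin{align}
\det(V^\top A^{-1}V)&\ne0&&\text{for all }z\in\R^r,\label{eq:nondeg}\\
\spn(B)&\subseteq\spn(V)&&\text{for all }z\in\R^r.\label{eq:port}
\end{align}
The GMG reduction map associated with a matrix $G$ is $W^\top=(V^\top GV)^{-1}V^\top G$. Theorem~3.1 of \cite{GM} states that, under \eqref{eq:nondeg} and \eqref{eq:port}, the choice $G=A^{-1}$ makes $\dot z=W^\top(f+Bu)$, $\check y=B^\top e$ a pH system with Hamiltonian $\Hr$.

\section{Structure-preserving reductions of pH systems}\label{sec:main}

Inserting $x\approx\varphi(z)$ into \eqref{eq:fom} leaves the residual $V\dot z-f-Bu$. A \emph{reduction} is a pair of $C^k$ maps $W\colon\R^r\to\R^{N\times r}$ and $L\colon\R^r\to\R^{N\times m}$ with
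\[
W^\top V=I,\qquad L^\top V=0 .
\]
We require $W^\top$ to annihilate the residual, and we subtract $L^\top$ times the residual from the output, as in adjoint output correction \cite{PG}. This gives the ROM
\begin{equation}\label{eq:rom}
\dot z=W^\top(f+Bu),\qquad \check y=B^\top e+L^\top(f+Bu).
\end{equation}
If $\varphi(z(t))$ solves the FOM, then $f+Bu=V\dot z$. Hence $z(t)$ solves \eqref{eq:rom} and $\check y=y$.

A reduction is \emph{structure-preserving} if there are $C^k$ matrix functions $\check\cJ=-\check\cJ^\top$ and $\check\cR=\check\cR^\top\succeq0$ such that
\begin{equation}\label{eq:sp}
\begin{bmatrix}W^\top(f+Bu)\\-B^\top e-L^\top(f+Bu)\end{bmatrix}
=(\check\cJ-\check\cR)\begin{bmatrix}g\\u\end{bmatrix}
\qquad\text{for all }z\in\R^r,\ u\in\R^m .
\end{equation}
The case $L=0$ is the one considered in \cite{GM}. In that case the lower right blocks of $\check\cJ$ and $\check\cR$ vanish, and then so do the off-diagonal blocks of $\check\cR\succeq0$. The ROM is therefore exactly of the form \eqref{eq:fom}.

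Our main theorem says that structure preservation amounts to recovering the effort linearly from the reduced gradient and the normal part of the drift.

\begin{theorem}\label{thm:main}
Let $\varphi$ be an approximation map for the pH system \eqref{eq:fom}. Consider the equation
\begin{equation}\label{eq:star}
e=Kg+Zf,\qquad ZV=0,
\end{equation}
for unknown $C^k$ maps $K\colon\R^r\to\R^{N\times r}$ and $Z\colon\R^r\to\R^{N\times N}$.
\begin{enumerate}
\item[(i)] If \eqref{eq:star} has a solution, then a structure-preserving reduction exists. More precisely, replacing $(K,Z)$ by $\bigl((V^\dagger)^\top+PK,\,PZ\bigr)$ gives a solution with $V^\top K=I$ and $V^\top Z=0$. For every solution normalized in this way,
\begin{equation}\label{eq:WL}
W^\top=K^\top(I-AZ),\qquad L^\top=B^\top(Z^\top-Z-Z^\top AZ)
\end{equation}
is a reduction that satisfies \eqref{eq:sp} with
\begin{equation}\label{eq:cong}
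\check\cJ=\cK^\top\cJ\cK,\qquad\check\cR=\cK^\top\cR\cK,\qquad
\cK:=\begin{bmatrix}K&-ZB\\0&I\end{bmatrix}.
\end{equation}
If \eqref{eq:port} holds, then $L=0$.
\item[(ii)] Assume that
\begin{equation}\label{eq:rank}
\rank[A,B]=N\qquad\text{for all }z\in\R^r .
\end{equation}
If a structure-preserving reduction exists, then \eqref{eq:star} has a solution.
\end{enumerate}
In particular, if $A$ is invertible and \eqref{eq:port} holds, then a structure-preserving reduction with $L=0$ exists if and only if \eqref{eq:star} is solvable.
\end{theorem}

\begin{proof}
(i) Since $VV^\dagger$ is symmetric,
\[
e=(V^\dagger)^\top g+Pe=\bigl((V^\dagger)^\top+PK\bigr)g+PZf .
\]
Together with $V^\top P=0$, this proves the normalization. Now let $(K,Z)$ be normalized. Then $K^\top V=I$ and $ZV=Z^\top V=0$, so \eqref{eq:WL} satisfies $W^\top V=I$ and $L^\top V=0$.

Fix $u$ and put $b:=f+Bu$. By \eqref{eq:star} and \eqref{eq:ext},
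\[
\cK\begin{bmatrix}g\\u\end{bmatrix}=\begin{bmatrix}e-Zb\\u\end{bmatrix},\qquad
(\cJ-\cR)\cK\begin{bmatrix}g\\u\end{bmatrix}=\begin{bmatrix}(I-AZ)b\\-B^\top e+B^\top Zb\end{bmatrix}.
\]
Multiplication by $\cK^\top$ yields
\[
\cK^\top(\cJ-\cR)\cK\begin{bmatrix}g\\u\end{bmatrix}
=\begin{bmatrix}K^\top(I-AZ)b\\-B^\top Z^\top(I-AZ)b-B^\top e+B^\top Zb\end{bmatrix}
=\begin{bmatrix}W^\top b\\-B^\top e-L^\top b\end{bmatrix},
\]
which is \eqref{eq:sp}. The matrices $\check\cJ$ and $\check\cR$ in \eqref{eq:cong} are of class $C^k$, and they are skew-symmetric and positive semi-definite, respectively. Under \eqref{eq:port} we have $ZB=Z^\top B=0$, and hence $L=0$.

(ii) Let $M_1\in\R^{r\times r}$ and $M_2\in\R^{m\times r}$ be the upper left and lower left blocks of $\check\cJ-\check\cR$. Setting $u=0$ in \eqref{eq:sp} gives
\begin{equation}\label{eq:u0}
W^\top f=M_1g,\qquad B^\top e+L^\top f=-M_2g .
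\end{equation}
Writing $Ae=VW^\top f+(I-VW^\top)f$, we obtain
\[
Te=\begin{bmatrix}VM_1\\-M_2\end{bmatrix}g+\begin{bmatrix}I-VW^\top\\-L^\top\end{bmatrix}f,\qquad
T:=\begin{bmatrix}A\\B^\top\end{bmatrix}.
\]
By \eqref{eq:ker} and \eqref{eq:rank}, $\ker T=\ker A^\top\cap\ker B^\top=\{0\}$. Thus $T^\dagger$ is a left inverse of $T$ of class $C^k$. The matrix in front of $f$ annihilates $V$, so multiplying by $T^\dagger$ gives a solution of \eqref{eq:star}.
\end{proof}

By \eqref{eq:cong}, a lossless FOM leads to a lossless ROM. Solutions with $Z=0$ correspond to test spaces that contain $\nabla\Ham$, the principle used in \cite{GPBS,Sch,GK}.

\begin{remark}
For constant $J$, $R$ and $B$, condition \eqref{eq:rank} can always be arranged. The trajectory starting at $x_0$ stays in $x_0+\spn[A,B]$. Let the columns of $Y$ be an orthonormal basis of $\spn[A,B]$. By \eqref{eq:ker}, $A=AYY^\top$. The substitution $x=x_0+Y\xi$ therefore gives a pH system with matrices $Y^\top AY$ and $Y^\top B$, and these satisfy \eqref{eq:rank}.
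\end{remark}

\begin{remark}
Every $W$ with $W^\top V=I$ is a GMG reduction map for a state-dependent positive definite matrix. Indeed, $G=WW^\top+(I-VW^\top)^\top(I-VW^\top)$ satisfies $V^\top G=W^\top$. Hence our reductions remain within the framework of \cite{BGHU}.
\end{remark}

We next recover \cite[Theorem~3.1]{GM}. We also show that its conditions \eqref{eq:nondeg} and \eqref{eq:port} cannot be weakened for $L=0$ unless $W$ is allowed to depend on $\Ham$.

\begin{proposition}\label{prop:gmg}
Let the columns of $Y(z)$ be a basis of $\ker V(z)^\top$.
\begin{enumerate}
\item[(i)] If $Y^\top AY$ is invertible for all $z$, then
\[
Z=Y(Y^\top AY)^{-1}Y^\top,\qquad K=(I-ZA)(V^\dagger)^\top
\]
is a normalized solution of \eqref{eq:star} for every $\Ham$. For invertible $A$, this hypothesis is equivalent to \eqref{eq:nondeg}, and $W$ in \eqref{eq:WL} is the GMG reduction map with $G=A^{-1}$.
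\item[(ii)] Let $A$ be invertible, and let one reduction $(W,L)$ be structure-preserving for all Hamiltonians $\frac12\|x-a\|^2$, $a\in\R^N$. Then \eqref{eq:nondeg} holds and $W$ is the GMG reduction map with $G=A^{-1}$. If $L=0$, then \eqref{eq:port} holds as well.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The matrix $Z$ does not depend on the basis, and locally $Y$ can be chosen of class $C^k$. So $Z$ is of class $C^k$. Clearly $ZV=0$, $V^\top Z=0$ and $V^\top K=I$. From $ZAY=Y$ we get $ZAP=P$, and thus $KV^\top=(I-ZA)(I-P)=I-ZA$. Applying this to $e$ gives \eqref{eq:star}.

Let $A$ be invertible. Each of $Y^\top AY$ and $V^\top A^{-1}V$ is singular exactly when some $\lambda\neq0$ satisfies $V^\top\lambda=0$ and $A\lambda\in\spn(V)$, that is, when $[V,AY]$ is singular. Otherwise the equations
\begin{equation}\label{eq:unique}
W^\top V=I,\qquad W^\top AY=0
\end{equation}
have a unique solution. Both \eqref{eq:WL} and the GMG reduction map satisfy them.

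(ii) Fix $z$ and $\lambda\in\ker V^\top$, and take $a=\varphi(z)-\lambda$. Then $e(z)=\lambda$ and $g(z)=0$. By \eqref{eq:u0}, $W^\top A\lambda=0$ and $B^\top\lambda+L^\top A\lambda=0$. The first identity gives \eqref{eq:unique}, which forces $[V,AY]$ to be invertible. For $L=0$, the second gives $\ker V^\top\subseteq\ker B^\top$, which is \eqref{eq:port}.
\end{proof}

Part~(i) is a manifold analogue of the flow-constraint method \cite{PS}. It recovers \emph{every} vector $\lambda$ from $V^\top\lambda$ and $PA\lambda$, whereas \eqref{eq:star} asks this only for the actual effort. The weaker requirement can fail only where $g=0$. We call a critical point $z$ of $\Hr$ \emph{spurious} if $e(z)\ne0$.

\begin{theorem}\label{thm:crit}
Let $k=\infty$, and assume that $V^\top\nabla^2\Ham\,V$ is invertible at every zero of $e$. This holds for every approximation map if $\nabla^2\Ham\succ0$ at all critical points of $\Ham$.
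\begin{enumerate}
\item[(i)] A structure-preserving reduction exists if
\begin{equation}\label{eq:test}
f(z)\notin\spn(V(z))\qquad\text{at every spurious critical point }z .
\end{equation}
It can be chosen with $L=0$ outside any prescribed open set $\mathcal O$ containing the spurious critical points, and with $L=0$ everywhere if \eqref{eq:port} holds. Under \eqref{eq:rank}, condition \eqref{eq:test} is also necessary.
\item[(ii)] Suppose that at every spurious critical point, $\nabla^2\Hr$ is invertible and $[V,B,f]$ has full column rank. Then a structure-preserving reduction with $L=0$ exists if and only if $B^\top e=0$ at every spurious critical point.
\end{enumerate}
\end{theorem}

\begin{proof}
We use a division argument familiar from linear-gradient representations \cite{MQR}. Let $z_*$ be a critical point of $\Hr$ with invertible Hessian, and let $h$ be a smooth vector-valued function with $h(z_*)=0$. Then
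\[
h(z)=E_h(z)(z-z_*),\qquad E_h(z):=\int_0^1Dh\bigl(z_*+t(z-z_*)\bigr)\,dt .
\]
The same formula holds for $g$, and $E_g$ is invertible near $z_*$. Hence
\begin{equation}\label{eq:div}
h=E_hE_g^{-1}g\qquad\text{near }z_* .
\end{equation}

(i) We solve \eqref{eq:star} locally.
\begin{itemize}
\item On $\{g\ne0\}$, take $K=eg^\top/\|g\|^2$ and $Z=0$.
\item At a zero of $e$, the matrix $\nabla^2\Hr=V^\top\nabla^2\Ham\,V$ is invertible. Near such a point, \eqref{eq:div} with $h=e$ gives a solution with $Z=0$.
\item On $\mathcal O\cap\{Pf\ne0\}$, take $K=0$ and $Z=e(Pf)^\top/\|Pf\|^2$.
\end{itemize}
By \eqref{eq:test}, these open sets cover $\R^r$. Since \eqref{eq:star} is affine in $(K,Z)$, a smooth partition of unity yields a global solution, and $Z=0$ outside $\mathcal O$. Theorem~\ref{thm:main}(i) gives the reduction, and $L$ vanishes wherever $Z$ does. Conversely, let \eqref{eq:rank} hold and let a structure-preserving reduction exist. Then \eqref{eq:star} is solvable, so $g(z)=0$ and $f(z)\in\spn(V(z))$ imply $e(z)=0$.

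(ii) Necessity follows from \eqref{eq:u0}. For sufficiency, we replace the third local solution. Near a spurious critical point, put $S:=[V,B]$ and $P_S:=I-SS^\dagger$. These are smooth there, and $P_Sf\neq0$. By \eqref{eq:div} with $h=S^\top e$, we have $S^\top e=Mg$ for a smooth $M$. Since $e=(S^\dagger)^\top S^\top e+P_Se$, the pair
\[
K=(S^\dagger)^\top M,\qquad Z=\frac{(P_Se)(P_Sf)^\top}{\|P_Sf\|^2}
\]
solves \eqref{eq:star}. All local solutions now satisfy $Z[V,B]=0$ and $[V,B]^\top Z=0$. These identities survive the partition of unity and the normalization, so \eqref{eq:WL} gives $L=0$.
\end{proof}

\begin{remark}
Both obstructions occur. Let $\Ham=\frac12\|x\|^2$, let $A$ be constant and invertible, and let $\varphi(z)=x_0+Vz$ with $x_0\ne0$ and $V^\top x_0=0$. The only critical point is $z=0$, and it is spurious. If $R=0$ and $Jx_0$ is a column of $V$, there is no structure-preserving reduction. If $Ax_0\notin\spn(V)$ and $B^\top x_0\ne0$, there is one, but by \eqref{eq:u0} none with $L=0$.
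\end{remark}

\section{Approximation maps and the resulting ROMs}\label{sec:approx}

In this section all data are smooth, and
\begin{equation}\label{eq:dims}
1\le m<r,\qquad N\ge2r,\qquad n:=r-m .
\end{equation}
In particular, $r<N-1$ and $m<N-m$. Section~\ref{sec:exist} shows that \eqref{eq:test} is generic. Section~\ref{sec:thr} examines \eqref{eq:nondeg} from the same point of view, and Section~\ref{sec:formulas} gives closed formulas.

For constant $B$ of full column rank, condition \eqref{eq:port} is enforced, as in \cite{GM}, by the ansatz
\begin{equation}\label{eq:quad}
\varphi(z)=Bz_1+\psi(s),\qquad \psi(s)=\psi_0(s)+C_1s+C_2(s\otimes s),\qquad z=(z_1,s)\in\R^m\times\R^n .
\end{equation}
Here $\psi_0$ is a fixed smooth map with $\psi_0(0)=0$, and $\psi_0=0$ gives quadratic manifolds. ``Almost every'' refers to Lebesgue measure on the unconstrained coefficients $(C_1,C_2)\in\R^{N\times n}\times\R^{N\times n^2}$.

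\subsection{Generic existence of structure-preserving reductions}\label{sec:exist}

We use the following version of the standard parametric transversality argument.

\begin{lemma}\label{lem:null}
Let $\Omega\subseteq\R^d$ be open. Let $\Phi\colon\Omega\times\R^p\to\R^q$ be smooth, with $\Phi(z,\cdot)$ affine and surjective for each $z$. Let $\mathcal B\subseteq\R^q$ be either a countable union of submanifolds of codimension greater than $d$, or a null subset of a submanifold of codimension $d$. Then, for almost every $\theta\in\R^p$, we have $\Phi(z,\theta)\notin\mathcal B$ for all $z\in\Omega$.
\end{lemma}

\begin{proof}
The map $\Phi$ is a submersion, so in local coordinates it is a projection. In the first case, $\Phi^{-1}(\mathcal B)$ is a countable union of manifolds of dimension less than $p$. In the second case it is, by Fubini's theorem, a null subset of a manifold of dimension $p$. In both cases its image under the smooth map $(z,\theta)\mapsto\theta$ is null.
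\end{proof}

We also use that, for $a\ge b$, the $a\times b$ matrices of rank less than $b$ form a finite union of submanifolds of codimension at least $a-b+1$. The first existence result allows state-dependent and singular $J-R$.

\begin{theorem}\label{thm:gen1}
Assume \eqref{eq:dims}. Let $\Ham$ have at most countably many critical points, and let $A(x)\nabla\Ham(x)\ne0$ for almost every $x$. Let $\varphi_0\colon\R^r\to\R^N$ be smooth. Then, for almost every $(c,C)\in\R^N\times\R^{N\times r}$, the map $\varphi(z)=\varphi_0(z)+c+Cz$ is an approximation map and admits a smooth structure-preserving reduction on all of $\R^r$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:null} with $d=r$ to $\Phi(z,c,C)=(\varphi(z),D\varphi(z))=:(x,V)$. The conditions $\rank V<r$ and $\nabla\Ham(x)=0$ have codimension at least $N-r+1>r$. So, for almost every $(c,C)$, the map $\varphi$ is an approximation map and $e$ has no zeros.

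Next consider
\[
\mathcal C:=\{(x,V):\nabla\Ham(x)\ne0,\ V^\top\nabla\Ham(x)=0\}.
\]
This is a submanifold of codimension $r$, and a vector bundle over $\{\nabla\Ham\ne0\}$. Fix $x$ with $f:=A(x)\nabla\Ham(x)\ne0$. The columns of $V$ range independently over the hyperplane $\nabla\Ham(x)^\perp$. The span of $f$ and at most $r-1$ columns has dimension at most $r<N-1$. Choosing the columns successively, we see that $[V,f]$ has rank $r+1$ for almost every $V$ in the fiber. By Fubini's theorem, the subset of $\mathcal C$ on which $\rank[V,f]\le r$ is null. Lemma~\ref{lem:null} now gives \eqref{eq:test} for almost every $(c,C)$, and Theorem~\ref{thm:crit}(i) applies.
\end{proof}

The second result keeps the equilibrium on the manifold and produces ROMs without feedthrough. It imposes no lower bound on the dissipation.

\begin{theorem}\label{thm:gen2}
Assume \eqref{eq:dims}. Let $J,R,B$ be constant, with $A$ invertible and $\rank B=m$. Let $\nabla\Ham(0)=0$ and $\nabla^2\Ham\succ0$ on $\R^N$. Then, for almost every $(C_1,C_2)$, the map \eqref{eq:quad} is an approximation map and admits a smooth structure-preserving reduction with $L=0$ on all of $\R^r$.
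\end{theorem}

\begin{proof}
The set of $U\in\R^{N\times n}$ with $\rank[B,U]<r$ has codimension at least $N-r+1>n$. Lemma~\ref{lem:null} with $\Phi=D\psi(s)$ shows that $\varphi$ is an approximation map for almost every $(C_1,C_2)$. By Theorem~\ref{thm:crit}(i), it remains to verify \eqref{eq:test}. Note that $\nabla\Ham$ is strictly monotone and is a diffeomorphism onto an open set.

First let $s=0$. If $g(z)=0$, then $(Bz_1)^\top\nabla\Ham(Bz_1)=0$. Hence $z_1=0$ and $e(z)=0$, so $z$ is not spurious.

On $\Omega=\{(z_1,s):s\ne0\}$, let $\Phi(z,C_1,C_2)=(\varphi(z),D\psi(s))=:(x,U)$. This map is surjective in $(C_1,C_2)$. Indeed, with $\ell(t)=s^\top t/\|s\|^2$, the quadratic polynomial
\[
t\mapsto U_0t+(x_0-U_0s)\bigl(2\ell(t)-\ell(t)^2\bigr)
\]
vanishes at $0$ and has any prescribed value $x_0$ and Jacobian $U_0$ at $s$. The condition $x=0$ has codimension $N>r$. So, for almost every $(C_1,C_2)$, the effort vanishes only at $z=0$.

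Use $e=\nabla\Ham(x)$ as a coordinate in place of $x$. The set
\[
\mathcal C:=\{(x,U):e\ne0,\ B^\top e=0,\ U^\top e=0\}
\]
is a vector bundle over an open subset of $\ker B^\top$, and it has codimension $m+n=r$. Since $\dim\ker B^\top=N-m>m$ and $A$ is invertible, $Ae\notin\spn(B)$ for almost every $e\in\ker B^\top$. Fix such an $e$. The span of $B$, $Ae$ and at most $n-1$ columns of $U$ has dimension at most $r<N-1$. As before, $[B,U,Ae]$ has rank $r+1$ for almost every $U$ in the fiber. Fubini's theorem and Lemma~\ref{lem:null} give \eqref{eq:test} for almost every $(C_1,C_2)$.
\end{proof}

\subsection{Global non-degeneracy of the GMG reduction}\label{sec:thr}

For comparison, we determine when the same statement holds for condition \eqref{eq:nondeg}.

\begin{theorem}\label{thm:threshold}
Assume \eqref{eq:dims}. Let $J,R,B$ be constant, with $A$ invertible and $\rank B=m$. Put $\rho:=\rank[R,B]$, and consider \eqref{eq:quad} with $\psi_0=0$.
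\begin{enumerate}
\item[(i)] If $B^\top A^{-1}B$ is singular, then \eqref{eq:nondeg} fails for almost every $(C_1,C_2)$.
\item[(ii)] If $B^\top A^{-1}B$ is invertible and $\rho>r$, then \eqref{eq:nondeg} holds for almost every $(C_1,C_2)$.
\item[(iii)] If $B^\top A^{-1}B$ is invertible and $\rho\le r$, then \eqref{eq:nondeg} fails for all $(C_1,C_2)$ in a nonempty open set.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $\beta\ne0$ with $B^\top A^{-1}B\beta=0$, and put $\lambda:=A^{-1}B\beta\ne0$. The Hessian of the quadratic polynomial $\lambda^\top\psi$ depends linearly on $C_2$ and can be any symmetric matrix. It is therefore invertible for almost every $C_2$, and then $\lambda^\top\psi$ has a critical point $s$. At this point,
\[
V^\top A^{-1}V\begin{bmatrix}\beta\\0\end{bmatrix}=\begin{bmatrix}B^\top\lambda\\D\psi(s)^\top\lambda\end{bmatrix}=0 .
\]

(ii) We use three facts on semialgebraic sets \cite{BCR}. They are finite unions of submanifolds. Their projections are semialgebraic and have no larger dimension. Their dimension is at most the dimension of a projection plus the largest dimension of its fibers.

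By Lemma~\ref{lem:null} with $\Phi=D\psi(s)$, it suffices to show that
\[
\mathcal D:=\bigl\{U\in\R^{N\times n}:\det\bigl([B,U]^\top A^{-1}[B,U]\bigr)=0\bigr\}
\]
has codimension greater than $n$. We already know this for the part where $\rank[B,U]<r$. For any other $U\in\mathcal D$, take a kernel vector $(\beta,w)\ne0$ and put $\lambda:=A^{-1}(B\beta+Uw)\ne0$. Then $B^\top\lambda=0$ and $U^\top\lambda=0$. Hence $\lambda^\top A\lambda=0$, and $R\lambda=0$ by \eqref{eq:ker}. Moreover $w\ne0$, because $B^\top A^{-1}B$ is invertible, so we may assume $\|w\|=1$.

The triples $(w,\beta,\lambda)$ with $\|w\|=1$ and $0\ne\lambda\in\ker[R,B]^\top$ form a set of dimension at most $(n-1)+m+(N-\rho)$. For a given triple, $Uw=A\lambda-B\beta$ is prescribed, and $U$ maps $w^\perp$ into $\lambda^\perp$. This leaves at most $(n-1)(N-1)$ parameters. The total is $Nn-(\rho-m)$, and $\rho-m>n$.

(iii) The open set is constructed in Appendix~\ref{app}.
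\end{proof}

\begin{remark}
The genericity results in \cite[Section~4]{GM}, which extend a result of Gruber and Tezaur \cite{GT}, concern a single Jacobian. They are consistent with Theorem~\ref{thm:threshold}: the Jacobians of a nonlinear map form an $n$-parameter family, which can meet a null set in a way that persists under perturbation.
\end{remark}

\subsection{Closed formulas for the ROMs}\label{sec:formulas}

The partition of unity can be avoided in the situations of Section~\ref{sec:exist}. Assume \eqref{eq:test} and put
\[
\Delta:=\|g\|^2+\|Pf\|^2=g^\top g+(Pf)^\top f .
\]
Then $\Delta>0$ wherever $e\neq0$. If $e$ has no zeros, as in the proof of Theorem~\ref{thm:gen1}, a global solution of \eqref{eq:star} is
\[
K=\frac{eg^\top}{\Delta},\qquad Z=\frac{e(Pf)^\top}{\Delta}.
\]
Now let $z=0$ be the only zero of $e$, with $V^\top\nabla^2\Ham\,V$ invertible there, as in the proof of Theorem~\ref{thm:gen2}. Put
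\[
E(z):=\int_0^1De(tz)\,dt,\qquad M:=V^\top E,\qquad\Theta:=M^\top M+\Delta I .
\]
The $r\times r$ matrix $\Theta$ is positive definite, since $M(0)$ is invertible and $\Delta>0$ for $z\ne0$. We have $e=Ez$ and $g=Mz$, and hence $\Theta z=(M^\top+zg^\top)g+z(Pf)^\top f$. Therefore
\[
K=E\,\Theta^{-1}(M^\top+zg^\top),\qquad Z=E\,\Theta^{-1}z\,(Pf)^\top
\]
solves \eqref{eq:star} on $\R^r$. In both cases the ROM follows by normalizing and applying \eqref{eq:cong}. For polynomial data, its matrices are rational functions without real poles.

\section{Mass-spring-damper examples}\label{sec:ex}

\subsection{Chains driven by forces}

In position and momentum coordinates, a damped chain with force inputs has
\begin{equation}\label{eq:msd}
A=\begin{bmatrix}0&I\\-I&-\Gamma\end{bmatrix},\qquad B=\begin{bmatrix}0\\B_p\end{bmatrix},\qquad
A^{-1}B=\begin{bmatrix}-B_p\\0\end{bmatrix},
\end{equation}
with $\Gamma\succeq0$. Thus $B^\top A^{-1}B=0$, whatever the damping. Up to a linear change of coordinates, both test systems of \cite{GM} have this form. Their Hamiltonians satisfy $\nabla\Ham(0)=0$ and $\nabla^2\Ham\succ0$.

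For these systems and $1<r\le N/2$, Theorem~\ref{thm:threshold}(i) shows that almost no quadratic map \eqref{eq:quad} satisfies the hypotheses of \cite[Theorem~3.1]{GM}. By Theorem~\ref{thm:gen2}, almost every one has a global pH ROM with the original output equation. This does not conflict with the simulations in \cite{GM}, since a particular trajectory may stay away from the degenerate points.

\subsection{A chain with two masses}

Take $x=(q_1,q_2,p_1,p_2)$, $\Gamma=\gamma I$ with $\gamma\ge0$, and $B_p=(1,0)^\top$ in \eqref{eq:msd}. Let
\[
\Ham=\tfrac12\bigl((q_1-q_2)^2+q_2^2+p_1^2+p_2^2\bigr),\qquad\varphi(z_1,s)=(s^2-2s,\ s^2-3s,\ z_1,\ 0)^\top .
\]
Then
\[
e=\begin{bmatrix}s\\s^2-4s\\z_1\\0\end{bmatrix},\qquad
f=\begin{bmatrix}z_1\\0\\-s-\gamma z_1\\4s-s^2\end{bmatrix},\qquad
g=\begin{bmatrix}z_1\\s(s-2)(2s-5)\end{bmatrix}.
\]
The GMG reduction with $G=A^{-1}$ gives $\dot s=z_1/(2s-2)$, which has a pole at $s=1$. Test spaces containing $\nabla\Ham$ also break down, because $e=Kg$ is impossible at the spurious critical points $(0,2)$ and $(0,5/2)$. However, direct substitution shows that
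\[
K=\frac16\begin{bmatrix}0&9-2s\\0&2s-8\\6&0\\0&0\end{bmatrix},\qquad
Z=\frac{2s-7}{6}\begin{bmatrix}3-2s\\2s-2\\0\\0\end{bmatrix}\begin{bmatrix}0&0&0&1\end{bmatrix}
\]
is a normalized solution of \eqref{eq:star}. Theorem~\ref{thm:main} yields the globally defined polynomial ROM
\[
\frac{d}{dt}\begin{bmatrix}z_1\\s\end{bmatrix}
=\begin{bmatrix}-\gamma&-\frac{9-2s}{6}\\[2pt]\frac{9-2s}{6}&0\end{bmatrix}\nabla\Hr+\begin{bmatrix}1\\0\end{bmatrix}u,\qquad\check y=z_1 .
\]

\section{Conclusions}\label{sec:concl}

When $[J-R,B]$ has full row rank, a trial manifold admits a structure-preserving reduction exactly when the linear equation \eqref{eq:star} is solvable. Sufficiency needs no rank assumption. Under the hypotheses of Theorems~\ref{thm:gen1} and~\ref{thm:gen2}, the criterion holds globally for almost every approximation map, including cases where the GMG reduction with $G=(J-R)^{-1}$ almost always degenerates somewhere. For invertible $J-R$, Proposition~\ref{prop:gmg} shows that going beyond non-degeneracy requires a reduction that depends on the Hamiltonian.

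These results concern existence and structure, and we make no claim about accuracy or online cost. Equation \eqref{eq:star} usually has many solutions. Selecting one with small reduction error, and combining it with hyper-reduction, are natural next steps.

\appendix
\section{Proof of Theorem~\ref{thm:threshold}(iii)}\label{app}

\begin{proof}
Put $G=A^{-1}$, and let the columns of $Y_0\in\R^{N\times\rho}$ be a basis of $\spn[R,B]$. We first choose $U_*\in\R^{N\times(n-1)}$, which is empty if $n=1$, such that
\[
\rank[Y_0,U_*]=\rho+n-1,\qquad\rank\bigl(Y_0^\top G[B,U_*]\bigr)\ge\rho-1 .
\]
The first condition can be met because $\rho+n-1\le2r\le N$. For the second, $Y_0^\top G$ is surjective, and $Y_0^\top GB$ has rank $m$ because $B^\top GB$ is invertible. So it can be met because $m+n-1\ge\rho-1$. Each condition therefore holds outside a proper algebraic subset, and they can be met together.

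Let $Y=[Y_0,U_*]$. The matrix $Y^\top G$ maps onto $\R^{\rho+n-1}$, and $Y^\top G[B,U_*]$ has rank at least $\rho-1$. Hence there is $D_*=[d_1,\dots,d_n]\in\R^{N\times n}$ such that
\begin{equation}\label{eq:onto}
Y^\top G\,[D_*,B,U_*]\quad\text{is surjective.}
\end{equation}
Define the quadratic map
\[
\psi_*(s)=U_*(s_1,\dots,s_{n-1})^\top+s_n\sum_{i<n}s_id_i+\tfrac12s_n^2d_n ,
\]
and let $(C_1^*,C_2^*)$ be coefficients representing it.

For general $(C_1,C_2)$, write $D\psi(s)=[U(s),v(s)]$, where $v(s)$ is the last column. For $w\in\R^{r-1}$, put
\[
\lambda(s,w):=G\bigl([B,U(s)]w+v(s)\bigr),\qquad F(s,w;C_1,C_2):=[Y_0,U(s)]^\top\lambda(s,w).
\]
For $\psi_*$ we have $U(0)=U_*$ and $v(s)=D_*s$, so $\lambda(0,0)=0$. Thus $F$ vanishes at $(0,0;C_1^*,C_2^*)$, and its derivative in $(s,w)$ at that point is the matrix in \eqref{eq:onto}. By the implicit function theorem, $F(\cdot,\cdot\,;C_1,C_2)$ has a zero for all $(C_1,C_2)$ near $(C_1^*,C_2^*)$.

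At such a zero, $R\lambda=0$, $B^\top\lambda=0$ and $U(s)^\top\lambda=0$. Consequently,
\[
\lambda^\top v(s)=\lambda^\top A\lambda-\lambda^\top[B,U(s)]w=0 .
\]
With $V=[B,U(s),v(s)]$ we obtain
\[
V^\top GV\begin{bmatrix}w\\1\end{bmatrix}=V^\top\lambda=0,
\]
so \eqref{eq:nondeg} fails.
\end{proof}

By the first step in the proof of Theorem~\ref{thm:gen2}, almost every map in this open set has a Jacobian of full rank everywhere. For these maps the failure is not caused by a singular parametrization.

\begin{thebibliography}{99}

\bibitem{AKS} R.~Altmann, A.~Karsai, and P.~Schulze. Structure-preserving discretization and model reduction for energy-based models. arXiv:2507.21552, 2025.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BGHU} P.~Buchfink, S.~Glas, B.~Haasdonk, and B.~Unger. Model reduction on manifolds: A differential geometric framework. \emph{Physica D}, 468:134299, 2024.

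\bibitem{CBG} S.~Chaturantabut, C.~Beattie, and S.~Gugercin. Structure-preserving model reduction for nonlinear port-Hamiltonian systems. \emph{SIAM J. Sci. Comput.}, 38(5):B837--B865, 2016.

\bibitem{Egg} H.~Egger. Energy stable Galerkin approximation of Hamiltonian and gradient systems. arXiv:1812.04253, 2018.

\bibitem{GHMM} S.~Glas, A.~Heinlein, H.~Monsuur, and H.~Mu. Model reduction of port-Hamiltonian systems via neural networks. arXiv:2608.30788, 2026.

\bibitem{GM} S.~Glas and H.~Mu. Structure-preserving generalized manifold Galerkin reduction for port-Hamiltonian systems. arXiv:2603.08656, 2026.

\bibitem{GK} A.~N.~Gorban and I.~V.~Karlin. Uniqueness of thermodynamic projector and kinetic basis of molecular individualism. \emph{Physica A}, 336:391--432, 2004.

\bibitem{GT} A.~Gruber and I.~Tezaur. Variationally consistent Hamiltonian model reduction. \emph{SIAM J. Appl. Dyn. Syst.}, 24(1):376--414, 2025.

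\bibitem{GPBS} S.~Gugercin, R.~V.~Polyuga, C.~Beattie, and A.~J.~van der Schaft. Structure-preserving tangential interpolation for model reduction of port-Hamiltonian systems. \emph{Automatica}, 48(9):1963--1974, 2012.

\bibitem{MQR} R.~I.~McLachlan, G.~R.~W.~Quispel, and N.~Robidoux. Geometric integration using discrete gradients. \emph{Phil. Trans. R. Soc. Lond. A}, 357:1021--1045, 1999.

\bibitem{MU} V.~Mehrmann and B.~Unger. Control of port-Hamiltonian differential-algebraic systems and applications. \emph{Acta Numerica}, 32:395--515, 2023.

\bibitem{PG} N.~A.~Pierce and M.~B.~Giles. Adjoint recovery of superconvergent functionals from PDE approximations. \emph{SIAM Review}, 42(2):247--264, 2000.

\bibitem{PS} R.~V.~Polyuga and A.~J.~van der Schaft. Effort- and flow-constraint reduction methods for structure preserving model reduction of port-Hamiltonian systems. \emph{Systems Control Lett.}, 61(3):412--421, 2012.

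\bibitem{Sch} P.~Schulze. Structure-preserving model reduction for port-Hamiltonian systems based on separable nonlinear approximation ansatzes. \emph{Front. Appl. Math. Stat.}, 9:1160250, 2023.

\bibitem{SK} S.~V.~Stasenko and A.~N.~Kirdin. Preservation of dissipativity in dimensionality reduction. arXiv:2410.11889, 2024.

\end{thebibliography}

\end{document}
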